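# A Short Proof of Sparse Signal Recovery with Exponential-Family Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rish and Grabarnik extended the stable recovery theorem of Candès, Romberg and Tao from Gaussian to *exponential-family noise*. Their argument treats several families separately, and then calls on the original proof, which sorts the error vector and cuts it into blocks. We give a self-contained proof that needs neither step. One midpoint inequality handles every family, and one variance computation replaces the blocks. The restricted isometry hypothesis is unchanged, the constants are smaller, and sparse and compressible signals are treated together. We also make explicit what the noise term depends on, and show by examples that some such dependence is unavoidable.

## I. Introduction

A basic fact of compressed sensing is that $\ell_1$-minimization recovers a sparse signal from few noisy measurements if the design matrix has the restricted isometry property (RIP) [5]. The Euclidean constraint used in [5] suits Gaussian noise. For binary outcomes, counts or waiting times, it is natural to constrain the *Bregman divergence* of the appropriate exponential family instead. Rish and Grabarnik [11, Theorems 3 and 4] stated the corresponding recovery guarantee.

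Their proof has two substantial parts. The first is the *tube constraint*, a bound on $\|Ah\|_2$, where $h$ is the recovery error. They pass from divergences to means and from means to natural parameters, with one general lemma and three more for particular families. The second part, taken from [5], converts a bound on $\|Ah\|_2$ into a bound on $\|h\|_2$.

In this paper each part becomes one displayed line. For the first, we stay in the natural parameter and use the nonnegativity of the loss at the midpoint between the true and recovered parameters. For the second, we write $h$ as the mean of a random $4S$-sparse vector and apply the RIP to that vector. This is a variant of Maurey's empirical method as used in [8], [10], [12].

The statement in [11] needs care on two points. Its noise hypothesis bounds each divergence by $\epsilon$, whereas its program bounds their sum by $\epsilon$. The true signal therefore need not be feasible, although the proof there uses feasibility. Also, its general noise bound [11, Lemma 1] depends on the recovered signal. We prove the recovery bound without assuming feasibility. We then remove the dependence on the recovered signal in three cases, one of which is that of an arbitrary family and a feasible signal. Without any such condition, that dependence cannot be removed (Example 2).

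## II. Background

### A. Stable recovery under the RIP

Let $A$ be a real $n\times m$ matrix and $S$ a positive integer. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. We write $h_T$ for the vector equal to $h$ on the index set $T$ and zero elsewhere.

**Definition 1** *The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that every $k$-sparse $z$ satisfies*
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2 .$$

The hypothesis of [5] and [11] is
$$\delta_{3S}+3\delta_{4S}<2. \tag{1}$$
It says that $b<a$, where
$$a=\sqrt{1-\delta_{4S}},\qquad b=\sqrt{(1+\delta_{3S})/3}.$$
The constants used in [11] are those produced in [5, Section 2]:
$$C_S=\frac{4}{\sqrt3\,(a-b)},\qquad C_{1,S}=\frac{2(1+1/\sqrt3)}{a-b},\qquad C_{2,S}=\frac2{\sqrt3}+b\,C_{1,S}.$$
For $\delta_{3S}=\delta_{4S}=1/5$ they are about $8.82$, $12.04$ and $8.77$.

The proof in [5] sorts the off-support entries of $h$ into blocks, and estimates both the norm of the tail and the sum of the norms of its blocks. The short proofs in [4], [6, Chapter 6] and [2, Section 15.3] add a restricted orthogonality estimate. They assume $\delta_{2S}<\sqrt2-1$ or $\delta_{2S}<1/3$, neither of which follows from (1). Sharper results do cover (1), at the price of longer arguments. For instance, Cai and Zhang [3] use thresholding, a sparse representation of a polytope, and a quadratic identity with tuned parameters.

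The closest precedents for our argument use random sampling. Oliveira [10, Lemma 5.1] and Lecué and Mendelson [8, Lemma 2.7] sample the *whole* vector and compare second moments. Combined with the usual bound $\|h\|_1\le2\sqrt S\|h\|_2$, the latter lemma at sparsity $4S$ requires $\delta_1+2\delta_{4S}<1$, which (1) does not imply. Rudelson and Zhou [12, Lemma 2.5] keep $S$ coordinates and apply Maurey's approximation to the rest, at a much larger sparsity level. Lemma 2 below combines their splitting with the second-moment computation, and this reaches (1).

### B. Exponential families and their divergences

**Definition 2** *A regular exponential family consists of densities $p_t(y)=e^{yt-\psi(t)}p_0(y)$, not concentrated at one point, whose log-partition function $\psi$ is finite exactly on an open interval $\Theta$.*

This is the setting of the correspondence with Bregman divergences [1]. On $\Theta$ the function $\psi$ is smooth, $\mu(t)=\psi'(t)$ is the mean, and $\psi''(t)>0$ is the variance. On all of $\mathbb R$ it is convex and, by Fatou's lemma, lower semicontinuous.

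**Definition 3** *Let $\phi(y)=\sup_t\,(yt-\psi(t))$. The Bregman divergence of the family is $d(y,\mu)=\phi(y)-\phi(\mu)-\phi'(\mu)(y-\mu)$.*

Since $\phi'(\mu(t))=t$ and $\phi(\mu(t))=t\mu(t)-\psi(t)$, we have
$$d(y,\mu(t))=\psi(t)-yt+\phi(y)\ \ge 0. \tag{2}$$
Given observations $y_1,\dots,y_n$, put $L(\theta)=\sum_i d(y_i,\mu(\theta_i))$, with $L=+\infty$ outside $\Theta^n$. By (2), the Hessian of $L$ is $\operatorname{diag}(\psi''(\theta_i))$, whatever the observations are.

## III. Our Contribution

The recovery program of [11] is
$$\min\|x\|_1\quad\text{subject to}\quad L(Ax)\le\epsilon. \tag{3}$$
Let $x^0$ be the true signal and $x^*$ any solution of (3). Write $\theta^0=Ax^0$ and $\theta^*=Ax^*$. Let $q=\max_{\|w\|_2\le1}\|A^+w\|_1$, where $A^+$ is the pseudoinverse. **If $x^0$ is feasible for (3), one may take $q=0$ instead.**

**Theorem 1** *Assume (1). Let $x^0$ be $S$-sparse, and let $d(y_i,\mu(\theta_i^0))\le\epsilon$ for every $i$. Let $\kappa>0$ be any number such that $\psi''\ge\kappa$ between $\theta_i^0$ and $\theta_i^*$ for every $i$; one always exists, since $\psi''$ is positive and continuous. Then*
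$$\|x^*-x^0\|_2\le C_S\,\delta(\epsilon),\qquad \delta(\epsilon)=\Big(1+\frac q{\sqrt S}\Big)\sqrt{\frac{2n\epsilon}{\kappa}}. \tag{4}$$
*In each of the following cases $\kappa$ can be chosen independently of $x^*$, in such a way that $\delta$ is continuous and increasing on $[0,\infty)$ with $\delta(0)=0$.*

1. *The variance $\psi''$ is bounded away from zero. Then $\kappa$ depends only on the family.*
2. *Every $y_i$ lies in the interval of means $\mu(\Theta)$. Then $\kappa$ depends only on the family, $y$ and $\epsilon$.*
3. *The signal $x^0$ is feasible. Then $\kappa$ depends only on the family, $y$, $\epsilon$, and a bound $R\ge\|x^0\|_1\max_{i,j}|A_{ij}|$.*

*Proof:* Put $h=x^*-x^0$. Let $T$ index the $S$ largest entries of $x^0$ in absolute value, and let $\sigma=\|x^0_{T^c}\|_1$. Here $\sigma=0$, but we keep it for use in Theorem 2.

*Tube constraint.* Since $L(\theta^0)\le n\epsilon$ and $L(\theta^*)\le\epsilon$, Lemma 1 below gives
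$$\|Ah\|_2\le2\sqrt{2n\epsilon/\kappa}. \tag{5}$$

*Cone constraint.* We have $\|x^*\|_1\le\|x^0\|_1+q\|Ah\|_2$. If $x^0$ is feasible, this holds with $q=0$. In general it holds because $x^0+A^+Ah$ has the same image under $A$ as $x^*$, and so is feasible. On the other hand, the triangle inequality on $T$ and on $T^c$ gives
$$\|x^*\|_1\ge\|x^0\|_1-2\sigma-\|h_T\|_1+\|h_{T^c}\|_1 .$$
As $\|h_T\|_1\le\sqrt S\|h\|_2$, it follows that
$$\|h_{T^c}\|_1\le\sqrt S\,\|h\|_2+2\sigma+q\|Ah\|_2. \tag{6}$$

*Conclusion.* Lemma 2 below states that $a\|h\|_2\le\|Ah\|_2+b\|h_{T^c}\|_1/\sqrt S$. Substituting (6), then (5), and using $b<1$, we obtain
$$(a-b)\|h\|_2\le2\delta(\epsilon)+\frac{2b\,\sigma}{\sqrt S}. \tag{7}$$
This proves (4), since $\sigma=0$ and $2/(a-b)\le C_S$. Lemma 3 supplies the choice of $\kappa$. ■

Case 2 is the setting of [11, Lemma 1], which needs $\phi''$ to exist at the observations. For fixed $x^0$ it is automatic once $\epsilon$ is small enough, because $d(\cdot,\mu(\theta_i^0))$ is bounded away from zero outside $\mu(\Theta)$. Case 3 is the assumption used implicitly throughout the proof in [11]. The cone constraint is the standard one from [5], and the correction by $q$ is the quotient-property argument of [13].

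The result for compressible signals has already been proved along the way.

**Theorem 2** *Let $x^0\in\mathbb R^m$ be arbitrary, and let $x^0_S$ retain its $S$ largest entries in absolute value. Under the other assumptions of Theorem 1, and with the same $\delta$,*
$$\|x^*-x^0\|_2\le C_{1,S}\,\delta(\epsilon)+C_{2,S}\,\frac{\|x^0-x^0_S\|_1}{\sqrt S}.$$

*Proof:* Use (7), noting that $2/(a-b)\le C_{1,S}$ and $2b/(a-b)\le C_{2,S}$. ■

We now prove the three lemmas.

**Lemma 1 (Midpoint inequality)** *Let $L$ be nonnegative, with Hessian at least $\kappa I$, along the segment from $u$ to $v$. Then $\kappa\|u-v\|_2^2\le4\,(L(u)+L(v))$.*

*Proof:* The function $L-\frac\kappa2\|\cdot\|_2^2$ is convex on the segment, so
$$0\le2L\Big(\frac{u+v}2\Big)\le L(u)+L(v)-\frac\kappa4\|u-v\|_2^2.\qquad■$$

This is the usual midpoint form of strong convexity; see [7] for strong convexity in sparse exponential-family estimation. For our loss, the gap $L(u)+L(v)-2L(\frac{u+v}2)$ is twice the Bhattacharyya distance [9] and does not involve $y$. That is why boundary observations, such as binary ones, need no separate tube argument.

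**Lemma 2 (Sampling the tail)** *For every $h\in\mathbb R^m$ and every $T$ with $|T|\le S$,*
$$a\|h\|_2\le\|Ah\|_2+b\,\|h_{T^c}\|_1/\sqrt S .$$

*Proof:* Let $r=\|h_{T^c}\|_1$. Let the random vector $X$ equal $r\operatorname{sign}(h_j)e_j$ with probability $|h_j|/r$, for $j\notin T$, where $e_j$ is the $j$th coordinate vector. (If $r=0$, let $X=0$.) With independent copies $X_1,\dots,X_{3S}$ of $X$, set
$$Z=h_T+\frac{X_1+\dots+X_{3S}}{3S}.$$
Then $Z$ is $4S$-sparse and $\mathbb EZ=h$. By Jensen's inequality, the RIP, and additivity of variance,
$$a^2\|h\|_2^2\le a^2\,\mathbb E\|Z\|_2^2\le\mathbb E\|AZ\|_2^2\le\|Ah\|_2^2+\frac{\mathbb E\|AX\|_2^2}{3S}\le\|Ah\|_2^2+\frac{b^2r^2}{S}.$$
The last step uses $\|AX\|_2^2\le(1+\delta_1)r^2\le3b^2r^2$. Now take square roots. ■

**Lemma 3 (Choice of $\kappa$)** *In each of cases 1–3, $\kappa$ can be taken to be a positive, continuous, nonincreasing function of $\epsilon$, determined by the data listed there.*

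*Proof:* In case 1 take $\kappa=\inf\psi''$. Otherwise, for an integer $k\ge1$, let $I_{i,k}=\{t\in\Theta:d(y_i,\mu(t))\le k\}$. By (2) and lower semicontinuity, this is a closed interval of $\mathbb R$. It contains $\theta_i^0$ and $\theta_i^*$ whenever $\epsilon\le k$.

In case 2 the interval is bounded, because the strictly convex function (2) attains its minimum. In case 3 we have $\|x^*\|_1\le\|x^0\|_1$, so we may intersect the interval with $[-R,R]$.

By compactness, some $\kappa_k>0$ therefore works for all $\epsilon\le k$, and we may assume $\kappa_1\ge\kappa_2\ge\cdots$. Set $\kappa(k-1)=\kappa_k$ and interpolate linearly. ■

**Particular families.** An explicit bound now needs only a lower bound on the variance. Table I gives examples.

TABLE I. The noise term for a feasible signal, with $R$ as in case 3.

| Family | $\psi(t)$ | $\kappa$ | $\delta(\epsilon)$ |
|---|---|---|---|
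| Gaussian, unit variance | $t^2/2$ | $1$ | $\sqrt{2n\epsilon}$ |
| Exponential, means at least $c_\mu$ | $-\log(-t)$ | $c_\mu^2$ | $\sqrt{2n\epsilon}/c_\mu$ |
| Bernoulli | $\log(1+e^t)$ | $(2\cosh(R/2))^{-2}$ | $2\cosh(R/2)\sqrt{2n\epsilon}$ |
| Poisson | $e^t$ | $e^{-R}$ | $e^{R/2}\sqrt{2n\epsilon}$ |

In general $\psi''(t)=1/\phi''(\mu(t))$, so we may take $1/\kappa=M$, the largest value of $\phi''$ between a true mean and the corresponding recovered mean. With $q=0$ this gives $\delta(\epsilon)=\sqrt n\sqrt{2M\epsilon}$. The largest coordinatewise bound $\beta$ from [11, Lemma 1] is at least $2\sqrt{2M\epsilon}$, so our noise term is at most half of the resulting tube bound $\sqrt n\,\beta$.

Lemma 1 does not require $L$ to be a sum over coordinates, so the proof also covers dependent noise. For a Gaussian with concentration matrix $C$, the loss is $L(\theta)=\frac12(y-C^{-1}\theta)^{\top}C(y-C^{-1}\theta)$. Its Hessian is $C^{-1}$, which is at least $\|C\|^{-1}I$. If $L(\theta^0)\le\epsilon$, as in [11, Lemma 2.3], both theorems hold with $\delta(\epsilon)=\sqrt{2\|C\|\epsilon}$.

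**What the noise term must depend on.** The following examples are not needed for the proof. They explain the qualifications in Theorem 1. Fix a matrix $B$ satisfying (1), with more columns than rows, linearly independent rows, and no zero in its first column. The last two properties can be arranged by a small perturbation.

*Example 1 (the bound $R$ is needed).* Take Bernoulli noise, $A=B$ and $x^0=te_1$ with $t>0$. Let $y_i=1$ if $B_{i1}>0$, and $y_i=0$ otherwise. The $i$th divergence at $x^0$ is $\log(1+e^{-t|B_{i1}|})$, so for fixed $\epsilon>0$ the signal is feasible for all large $t$. But (3) does not involve $t$, so $\|x^*-x^0\|_2\to\infty$ and $\|\theta^*-\theta^0\|_2\to\infty$. In particular, the bound $|\theta^*_i-\theta^0_i|\le4\epsilon$ of [11, Lemma 2.1] is false. Its derivation uses the inequalities for $y=0$ and $y=1$ together, although only one of them is available.

*Example 2 (cases 1–3 cannot simply be dropped).* Take Bernoulli noise and append a zero row to $B$. Let $x^0=0$ and all $y_i=1$. The noise hypothesis holds for every $\epsilon>\log2$, and the constraint in (3) reads
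$$\sum_i\log\big(1+e^{-(Bx)_i}\big)\le\epsilon-\log2 .$$
It can be met because $B$ is onto, but it forces $\|x^*\|_2\to\infty$ as $\epsilon\downarrow\log2$. No finite increasing function $\delta$ bounds the error, even one depending on $A$, $y$ and $x^0$.

*Example 3 (a factor depending on $A$ is needed for infeasible signals).* Take unit-variance Gaussian noise and a unit vector $v\in\ker B$. Append the rows $0$ and $\tau v^{\top}$ to $B$, where $\tau>0$. This changes each $\delta_k$ by at most $\tau^2$. Let $x^0=0$ and $y=(0,\dots,0,\sqrt{2\epsilon},\sqrt{2\epsilon})$, so that the noise hypothesis holds. The zero row uses the whole allowance $\epsilon$ in (3), which forces $\tau\langle v,x^*\rangle=\sqrt{2\epsilon}$. Thus $\|x^*-x^0\|_2\ge\sqrt{2\epsilon}/\tau$, while $C_S$ stays bounded as $\tau\to0$.

## IV. Summary

Stable recovery under exponential-family noise follows from the cone constraint, a midpoint inequality, and the variance of a sample mean. The proof uses no earlier recovery theorem, no sorting of the error vector, and no separate arguments for individual families.

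It also gives slightly more than was asked of it. For $\delta_{3S}=\delta_{4S}=1/5$, inequality (7) has constants about $7.63$ and $4.83$, in place of $12.04$ and $8.77$. The upper RIP bound is applied only to single columns, so (7) remains true under the weaker hypothesis $\delta_1+3\delta_{4S}<2$, with $\delta_1$ replacing $\delta_{3S}$ in the definition of $b$.
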